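# Critical edges for the assignment problem: the approximability threshold under ETH, a clique barrier, and independent failures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a complete bipartite graph with $n$ vertices in each part and nonnegative costs, $k$ Most Vital Edges Assignment asks for $k\le n-1$ edges whose deletion maximizes the minimum cost of an assignment. We show that its approximability changes abruptly near $k=n/2$. For $k\ge n/2-O(\log n)$ we give a polynomial time $n$-approximation and prove that a ratio $n^{1-\epsilon}$ is NP-hard. If instead $k$ and $(n-2k)/\log n$ both tend to infinity, then no polynomial time algorithm achieves any finite ratio, unless the Exponential Time Hypothesis (ETH) fails. For exact resolution, we reduce $k$-Clique to the problem with the same $k$ and, for fixed $k$, linearly many vertices. Under the combinatorial $k$-Clique conjecture, the known $O(n^{k+2})$ algorithm is therefore optimal among combinatorial algorithms up to a factor $n^{2+o(1)}$. Finally, for fixed $k$ and $\delta>0$, suppose that $k$ failing edges are drawn independently from arbitrary given distributions. We show that a data structure of size $O(n^8)$ returns the exact new optimum in a constant number of arithmetic operations, with probability at least $1-\delta$.

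**Keywords:** most vital edges, assignment problem, matching preclusion, approximation, exact algorithm, sensitivity oracle.

## 1 Introduction

The vulnerability of an optimized system can be measured by the damage that a limited number of failures can cause. For the assignment problem, this leads to $k$ Most Vital Edges Assignment, studied by Bazgan, Toubaline and Vanderpooten [5]. They observed that the meaningful budgets are $k\le n-1$, proved that a ratio $2-\epsilon$ is NP-hard, and gave a search tree algorithm running in $O(n^{k+2})$. They asked whether approximation algorithms or better exact algorithms exist. In this paper we address both questions for this problem.

Several related results are known. Shortest path interdiction has no constant ratio under the Unique Games Conjecture [13], and the reduction of [5] transfers this to assignment. Deciding whether $k$ deletions can destroy all perfect matchings of a bipartite graph, known as *matching preclusion*, is NP-complete [12]. This already excludes every finite ratio when the budget is unrestricted, but it does not say which budgets are responsible. Matching interdiction is W[1]-hard with respect to the budget [9, 15]. Concerning the evaluation of a given failure set, exact distances in undirected graphs after a fixed number of failures can be reported in constant time with $O(n^4)$ space [7]. For weighted matchings with integer costs bounded by $W$, the recent oracle of [6] has query time $\tilde O(Wn)$ for a fixed number of failures.

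Our main result, Theorems 1 and 2, locates the boundary of approximability. The first line of the table is from [5].

| Budget | Polynomial time algorithm | Lower bound |
|---|---|---|
| $k=O(1)$ | exact | |
| $\omega(1)\le k\le n/2-\omega(\log n)$ | | no finite ratio, under ETH |
| $k\ge n/2-O(\log n)$ | ratio $n$ | ratio $n^{1-\epsilon}$ is NP-hard |

The value $n/2$ comes from a minimum degree condition, as in the study of Hamiltonicity below Dirac's bound [11]. To reach the logarithmic window, we solve partial vertex cover with $t$ vertices in bipartite graphs in time $2^{O(t)}$ times a polynomial. The earlier bound that we know of is $2^{O(t\log t)}$ [3].

Our other two results concern the way deleted edges interact. Theorem 3 shows that $k$ deletions can encode $k$ choices subject to arbitrary pairwise constraints, which yields the clique barrier. Theorem 4 is a partial converse. For independent failures, the new optimal assignment is, with high probability, a linear combination of boundedly many precomputed assignments, each depending on at most two of the failures. This holds for arbitrary real costs, but unlike [6, 7] it is not a worst case guarantee.

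Section 2 contains the preliminaries. The approximability threshold is established in Section 3, and exact computation is studied in Section 4. Section 5 concludes.

## 2 Basic concepts and preliminary results

Let $G=(V_1\cup V_2,E)$ be a complete bipartite graph with $|V_1|=|V_2|=n$. We call the vertices of $V_1$ *rows* and those of $V_2$ *columns*. An *assignment* is a perfect matching, and $val(S)$ is the minimum cost of an assignment in $G-S$.

$k$ Most Vital Edges Assignment
**Input:** The graph $G$, nonnegative integer costs on its edges, and an integer $k\le n-1$.
**Output:** A set $S\subseteq E$ with $|S|\le k$ maximizing $val(S)$.

Requiring $|S|=k$ gives the same optimum value, denoted by $opt$. An algorithm has *ratio* $\rho$ if it returns $S$ with $val(S)\ge opt/\rho$. An algorithm with any finite ratio, even one depending on the instance, decides whether $opt=0$.

$q$-Clique
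**Input:** A graph $Q$ with $N$ vertices and $M$ edges.
**Question:** Does $Q$ have $q$ pairwise adjacent vertices?

ETH implies that, for some $\delta>0$, 3-Coloring on $v$ vertices cannot be solved in time $O(2^{\delta v})$ [10]. Splitting the vertices into $q$ groups and listing the colorings of each group reduces 3-Coloring to $q$-Clique with $N\le q3^{\lceil v/q\rceil}$. Hence, under ETH, there is no constant $c$ such that $q$-Clique is solvable in time $O(N^c)$ for every fixed $q$. This is the only consequence of ETH that we use.

Let $H$ be a spanning subgraph of $G$. A *pair* $(A,B)$ consists of a set $A$ of rows and a set $B$ of columns. Its *excess* is $|A|+|B|-n$, and $e(A,B)$ is the number of edges of $H$ between $A$ and $B$. Let $d_k(H)\ge0$ be the largest excess of a pair with $e(A,B)\le k$. By König's theorem, $n-d_k(H)$ is the smallest matching number obtainable by deleting at most $k$ edges of $H$.

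**Lemma 1** *If $H$ has minimum degree at least $k+1$, then every pair of positive excess with $e(A,B)\le k$ satisfies $|A|,|B|\ge k+2$.*

**Proof:** We have $|A|\ge1$, and each row has at least $k+1-(n-|B|)\ge k+2-|A|$ neighbors in $B$. If $|A|\le k+1$, then $e(A,B)\ge|A|(k+2-|A|)\ge k+1$, a contradiction. The argument for $B$ is symmetric. □

A pair of positive excess can be shrunk to one of excess 1. Thus a graph as in Lemma 1 survives any $k$ deletions when $n\le2k+2$. In particular, $K_{m,m}$ keeps a perfect matching after $m-1$ deletions, which is Lemma 1 of [5].

**Lemma 2** *If the edges of $H$ have cost 0 and all other edges have cost 1, then $d_k(H)\le opt\le2d_k(H)$.*

**Proof:** Let $d=d_k(H)$ be attained by $(A,B)$. Every assignment has at least $d$ edges between $A$ and $B$. Deleting the edges of $H$ between these sets therefore gives value at least $d$.

Conversely, let $|S|\le k$. Take a matching of size $n-d$ in $H-S$ and complete it arbitrarily in $G$. Suppose that the resulting assignment contains $(i,j)\in S$. For each of its $n-1$ other edges $(i',j')$, consider the two edges $(i,j')$ and $(i',j)$. These $n-1$ couples are disjoint, and $S$ has at most $n-2$ edges besides $(i,j)$. Some couple thus avoids $S$, and we use it to replace $(i,j)$ and $(i',j')$. After at most $d$ exchanges the assignment avoids $S$, and it retains at least $n-2d$ edges of cost 0. □

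## 3 Complexity

We first give the approximation algorithm. It relies on the following result on partial vertex cover.

**Lemma 3** *In a bipartite graph, a set of $t$ vertices covering the largest number of edges can be found in time $45^t$ times a polynomial.*

**Proof:** For each split $t=t_1+t_2$, we compute a set of $t$ vertices that is at least as good as every set with $t_1$ rows and $t_2$ columns. The case $t=0$ is trivial. Otherwise, sort each side by nonincreasing degree and return the best of the following candidates.

1. The first $t$ vertices of a side, if that side has at least $t$ vertices.
2. For each side $\sigma\in\{1,2\}$, each $i$ with $1\le i\le t_\sigma$, and each set $I$ of $i$ vertices among the first $\lfloor it/t_\sigma\rfloor$ of that side: the union of $I$ with the recursive answer for the graph without $I$, where $t_\sigma$ is decreased by $i$.

Let $T$ have $t_1$ rows and $t_2$ columns. If, for some $\sigma$ and $i$, the $i$th vertex of $T$ on side $\sigma$ has rank at most $it/t_\sigma$, then by induction a candidate of type 2 is at least as good as $T$.

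Otherwise, consider a side $\sigma$ with $t_\sigma\ge1$. It has more than $t$ vertices. For real $x\in(0,t]$, let $g(x)$ be the degree of its vertex of rank $\lceil x\rceil$. The $i$th vertex of $T$ on this side has degree at most $g(x)$ for all $x\in((i-1)t/t_\sigma,\,it/t_\sigma]$. By averaging, the mean degree of the vertices of $T$ on this side is at most the mean degree of its first $t$ vertices. Vertices on one side cover disjoint sets of edges, so a candidate of type 1 is at least as good as $T$.

For the running time, let $t$ denote the initial total. When the current quota of side $\sigma$ is $u$, the number of sets $I$ of size $i$ is at most
$$(\mathrm et/u)^i\le(\mathrm et)^i\,(u-i)!/u!.$$
Along a fixed sequence of choices $(\sigma,i)$, the product of these bounds is at most $(\mathrm et)^t/(t_1!\,t_2!)\le(2\mathrm e^2)^t$. There are at most $3^t$ such sequences. The number of calls is thus at most $(6\mathrm e^2)^t\le45^t$. □

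**Theorem 1** *$k$ Most Vital Edges Assignment is $n$-approximable in time $45^{\max(0,\,n-2k)}$ times a polynomial. This is polynomial for $k\ge n/2-O(\log n)$.*

**Proof:** We first show how to decide whether $d_k(H)>0$ for a given $H$ and, if so, how to find at most $k$ edges meeting all its perfect matchings.

If some vertex has degree at most $k$, we take its edges. Otherwise, suppose that $(A,B)$ has excess 1 and $e(A,B)\le k$. By Lemma 1, $|A|,|B|>k$. Hence some $a\in A$ has no neighbor in $B$, and some $b\in B$ has no neighbor in $A$. We try all choices of a row $a$ and a column $b$, and remove their neighbors. The remaining graph has $n'\le2(n-k-1)$ vertices, and for the right choice it contains $A\cup B$. If $n'\ge n+1$, we use Lemma 3 to test whether removing
$$t=n'-(n+1)\le n-2k-3$$
further vertices leaves at most $k$ edges. The test succeeds for the right choice, and every success yields a pair of excess 1 with at most $k$ edges.

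Now let $H_\theta$ consist of the edges of cost less than $\theta$. Find the largest edge cost $\theta$ with $d_k(H_\theta)>0$. It exists because $H_\theta$ has no edge when $\theta$ is the smallest cost. The corresponding set $S$ satisfies $val(S)\ge\theta$.

The edges of cost at most $\theta$ form either $G$ or the graph $H_{\theta'}$, where $\theta'$ is the next edge cost. In both cases they contain an assignment after any $k$ deletions. Therefore $opt\le n\theta$. □

The same algorithm solves exactly the bottleneck version, in which the cost of an assignment is its largest edge cost.

We turn to the lower bounds. As in the reduction from Clique to matching interdiction [15], we start from the incidence structure of a graph. To get within a logarithmic distance of $n/2$, we represent its vertices by almost disjoint sets.

Consider an instance $Q$ of $q$-Clique with $q\ge4$ and $M\ge p$, where $p=\binom q2$. Let $\eta=1/(4q^2)$ and let $s\ge24q^4$ be even. Associate with each vertex $u$ of $Q$ a subset $C(u)$ of a set $L$, where $|L|\ge sq$, such that
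$$|C(u)|=s,\qquad |C(u)\cap C(v)|\le\eta s\quad(u\ne v).\tag{1}$$
The *core* is the bipartite graph with column set $L$ and with $s$ rows for each edge $uv$ of $Q$. Each of these $s$ rows is adjacent to $C(u)\cup C(v)$.

**Lemma 4** *(i) If $Q$ has a $q$-clique, then the core has a set $R$ of $sp$ rows and a set $Y$ of $sq$ columns with $e(R,L\setminus Y)=0$.*

*(ii) Suppose that $Q$ has no $q$-clique. Let $R$ be a set of rows, $Y\subseteq L$, and let $z\le|R|$ satisfy $3z+e(R,L\setminus Y)\le3sp$. Then $z-|Y|\le s(p-q-\frac12)$.*

**Proof:** *(i)* Take the rows of the edges of the clique, and any $sq$ columns including the sets of its vertices.

*(ii)* Suppose that $z-|Y|>s(p-q-\frac12)$. Then $0<z\le sp$, so $e(R,L\setminus Y)\le3sp$ and $|Y|<s(q+\frac12)$.

Let $U=\{u:|C(u)\setminus Y|\le\eta s\}$. By (1), any $j\le q+1$ vertices of $U$ give
$$|Y|\ge js-\binom{j+1}2\eta s\ge s\left(j-\tfrac14\right).$$
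Consequently $|U|\le q$ and $|Y|\ge s(|U|-\frac14)$.

Let $M_U$ be the number of edges of $Q$ inside $U$. A row whose edge is not inside $U$ has more than $\eta s$ neighbors outside $Y$. Thus $R$ contains at most $3p/\eta\le s/4$ such rows, and
$$z-|Y|\le s(M_U-|U|)+s/2.$$
Finally, $M_U-|U|\le p-q-1$. For $|U|=q$ this holds because $U$ is not a clique. For $|U|=j<q$ it follows from $\binom j2-j<\binom q2-q$. We obtain a contradiction. □

We now describe how to complete a gadget to an instance of prescribed size. Let $n\ge20$, let $F$ be a bipartite graph with at most $n/20$ vertices, and let $t,h$ be integers with $0\le t\le n/20$ and $0\le h\le n$.

1. Add to $F$ a disjoint *padding* graph with $h$ edges, maximum degree at most 3, and $\lceil n/3\rceil$ vertices on each side.
2. Add isolated vertices until there are $\lceil(n+t)/2\rceil$ rows and $\lfloor(n+t)/2\rfloor$ columns. Call this graph $F'$.
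3. Add *universal* vertices, adjacent to the whole opposite side, until there are $n$ rows and $n$ columns. Call this graph $H$.

Give cost 0 to the edges of $H$ and cost 1 to all other edges. Call a vertex set $T$ of $F'$ *admissible* if $F'-T$ has at most $k$ edges.

**Lemma 5** *Every admissible set $T$ satisfies $opt\ge t-|T|$. If no admissible set has fewer than $t$ vertices, then $opt\le8$; if in addition $n-2k\ge t+2$, then $opt=0$.*

**Proof:** The vertices of $F'-T$ form a pair of excess $t-|T|$, so the first claim follows from Lemma 2.

Suppose that no admissible set has fewer than $t$ vertices. Then every pair of positive excess with $e(A,B)\le k$ contains a universal vertex. Each side has at least $\gamma=\lfloor(n-t)/2\rfloor\ge n/3$ universal vertices.

If $n-2k\ge t+2$, then $H$ has minimum degree at least $\gamma\ge k+1$. Lemma 1 gives $|A|,|B|\ge k+2$, so one universal vertex already contributes more than $k$ edges. Hence no such pair exists and $opt=0$.

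In general, suppose that such a pair has excess at least 5, and let $a$ be the number of universal rows in $A$. Since $|A|\le n$ and $|A|\le n-\gamma+a$, we have $|B|\ge5$ and $a+|B|\ge\gamma+5$. If $a\ge3$, then $e(A,B)\ge a|B|\ge3\gamma\ge n>k$. So the pair has at most two universal rows, and likewise at most two universal columns. Removing them leaves a pair of positive excess inside $F'$, a contradiction. Thus $d_k(H)\le4$ and $opt\le8$. □

We use two gadgets. The first works for small budgets and produces a large gap. The second works for budgets very close to $n/2$.

**Lemma 6** *Given $Q$, $q$, $n$ and $k\le n-1$, instances with costs in $\{0,1\}$ and the following properties can be built in time polynomial in $N$ and $n$.*

*(i) Let $s\ge24q^4$ be even, $n\ge40sN^2$ and $k\ge3sp$. If $Q$ has a $q$-clique, then $opt\ge s/2$. Otherwise $opt\le8$, and $opt=0$ provided that $n-2k\ge2sN^2+2$.*

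*(ii) There is a constant $c_q$, depending only on $q$, such that if $n\ge c_qN^4\log^2N$, $k\ge n/4$ and $n-2k\ge c_q\log N$, then $opt>0$ if and only if $Q$ has a $q$-clique.*

**Proof:** *(i)* Choose disjoint sets $C(u)$, with $|L|=sN$. Let $F$ be the core with three leaves attached to each row. It has $s(4M+N)\le2sN^2\le n/20$ vertices. Complete it with
$$h=k-3sp,\qquad t=s\left(M-p+q+\tfrac12\right)\le2sN^2.$$

If $Q$ has a $q$-clique, take $R$ and $Y$ from Lemma 4(i). Let $T$ consist of $Y$ and the core rows outside $R$. It has $t-s/2$ vertices and leaves $h+3sp=k$ edges. Hence $opt\ge s/2$.

Suppose that $Q$ has no $q$-clique, and let $T$ be admissible. Let $R$ be the set of core rows outside $T$, let $Y=L\cap T$, and let $x$ be the number of vertices of $T$ outside the core. These $x$ vertices have degree at most 3, so
$$k\ge h+3|R|+e(R,L\setminus Y)-3x.$$
Lemma 4(ii) applies with $z=|R|-x$ and gives $|T|=sM-z+|Y|\ge t$. We conclude by Lemma 5.

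*(ii)* Let $s=24q^4\lceil\log_2N\rceil$, $b=16q^2$ and $L=\{1,\dots,s\}\times\{1,\dots,b\}$. Let each $C(u)$ contain, for every $i$, one element $(i,\cdot)$ chosen uniformly and independently. The expectation of $\sum_{u\ne v}2^{|C(u)\cap C(v)|}$ is at most $N^2(1+1/b)^s\le N^22^{2s/b}$. Its conditional expectations are computable in polynomial time, so we can fix the choices one by one without increasing it. All intersections then have size at most $2\log_2N+2s/b\le\eta s$, and (1) holds.

Let $\Lambda=3sN^2$. Form $F$ by attaching leaves to the core so that every core column has degree $\Lambda$ and every core row has degree $\Lambda-3$. Put
$$\tau=s(p-q)+|L|,\qquad t=\tau+1,\qquad h=k+\tau\Lambda-3sp-|E(F)|.$$
For $c_q$ large enough, the hypotheses give $n-2k\ge t+2$ and $(\Lambda+1)(sM+|L|)\le n/20$. Thus $|V(F)|$, $|E(F)|$, $\tau\Lambda$ and $t$ are at most $n/20$. Since $n/4\le k\le n/2$ and $\tau\Lambda\ge3sp$, we have $0\le h\le n$, and the completion is well defined.

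A set is admissible exactly when it covers at least $\tau\Lambda-3sp$ edges of $F'$. Let $|T|\le\tau$. If $|T|<\tau$, or if $T$ has a vertex outside the core, then $T$ covers at most $(\tau-1)\Lambda+3<\tau\Lambda-3sp$ edges. Otherwise $T=R\cup(L\setminus Y)$, where $R$ is a set of core rows and $|R|-|Y|=s(p-q)$. It covers exactly
$$\tau\Lambda-3|R|-e(R,L\setminus Y)$$
edges. By Lemma 4, with $z=|R|$, an admissible set with fewer than $t$ vertices exists if and only if $Q$ has a $q$-clique. We conclude again by Lemma 5. □

We can now prove the lower bounds that match Theorem 1.

**Theorem 2** *Let $k(n)\le n-1$ be computable in time polynomial in $n$, and let $0<\epsilon<1$. Consider $k$ Most Vital Edges Assignment restricted to $k=k(n)$ and costs in $\{0,1\}$.*

*(i) If $k(n)\to\infty$ and $(n-2k(n))/\log n\to\infty$, then no polynomial time algorithm has a finite ratio, unless ETH fails.*

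*(ii) If $n^\epsilon\le k(n)\le n/2-n^\epsilon$ for large $n$, the same conclusion holds unless $P=NP$.*

*(iii) If $k(n)\ge n/4$ for large $n$, then approximation within a factor $n^{1-\epsilon}$ is NP-hard.*

**Proof:** *(i)* Fix $q$ and take $n=N^5$. If $k(n)<n/4$, use Lemma 6(i) with $s=24q^4$. Otherwise use Lemma 6(ii). For $N$ large in terms of $q$, all hypotheses hold, and $opt>0$ if and only if $Q$ has a $q$-clique. A polynomial time algorithm with a finite ratio would thus solve $q$-Clique in time $O(N^c)$ with $c$ independent of $q$, contradicting ETH.

*(ii)* Let $q\le N$ be part of the input, so that the clique problem is NP-hard. Take $n=N^{\lceil7/\epsilon\rceil}$ and $s=24q^4$. Since $n^\epsilon\ge N^7$, all hypotheses of Lemma 6(i) hold for large $N$. Again $opt>0$ if and only if $Q$ has a $q$-clique.

*(iii)* Take the same $n$ and $s=2\lfloor n/(80N^2)\rfloor$. For large $N$ we have $s\ge24q^4$ and $3sp\le n/4$. By Lemma 6(i), it is NP-hard to distinguish $opt\le8$ from $opt\ge s/2$, and $s/2>8n^{1-\epsilon}$. □

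## 4 Exact resolution

We first show that the exponent of any exact algorithm is at least the exponent of $k$-Clique. The reduction goes through the deletion of arcs meeting all negative cycles, whose parameterized complexity is studied in [8]. Its main feature is that it spends exactly one deletion per vertex of the clique.

**Theorem 3** *Let $k\ge3$ and $\alpha\ge2$ be fixed. If $k$ Most Vital Edges Assignment with costs in $\{0,\dots,n\}$ can be solved in time $O(n^\alpha)$, then $k$-Clique can be solved in time $O(N^\alpha)$.*

**Proof:** Identify the vertices of $Q$ with $\mathbb Z_N$, where $N\ge3$. Construct a digraph on the nodes $(i,x)$, for $1\le i\le k$ and $x\in\mathbb Z_N$, with two kinds of arcs.

- *Ring arcs* go from $(i,x)$ to $(i,x+1)$ and have length $-1$. For each $i$ they form a cycle, called ring $i$.
- *Cross arcs* go from $(i,x)$ to $(j,y+1)$, whenever $i\ne j$ and $x,y$ are equal or nonadjacent in $Q$. They have length $N-2$.

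Replace each node by a *block* of $k+2$ rows and $k+2$ columns, with one distinguished row and one distinguished column. Edges inside a block have weight 0. An arc $(z,z')$ is represented by the edge from the distinguished row of $z$ to the distinguished column of $z'$, whose weight is the length of the arc. All other edges have weight $N-1$. The cost of an edge is its weight plus 1. We have $n=k(k+2)N$, and we claim that $opt\ge n$ if and only if $Q$ has a $k$-clique.

Let $x_1,\dots,x_k$ be a clique. For each $i$, delete the edge representing the ring arc that leaves $(i,x_i)$. Define
$$\pi(i,x)=-\big((x-x_i-1)\bmod N\big).$$
Every remaining edge from a row of block $z$ to a column of block $z'$ has weight at least $\pi(z')-\pi(z)$. Indeed, equality holds inside the blocks and on the remaining ring arcs. Moreover $\pi(z')-\pi(z)\le N-1$, with equality only if $z=(i,x_i)$ and $z'=(j,x_j+1)$ for some $i,j$, and no cross arc joins two such nodes. Each block has as many rows as columns, so every remaining assignment has nonnegative weight, that is, cost at least $n$.

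Suppose now that $Q$ has no $k$-clique, and let $|S|\le k$. We find a negative cycle none of whose arcs is represented in $S$. If $S$ misses a ring, we take that ring. Otherwise $S$ consists of exactly one edge from each ring $i$, say the one leaving $(i,x_i)$. For some $i\ne j$, the vertices $x_i$ and $x_j$ are equal or nonadjacent. Two cross arcs then join the remainders of rings $i$ and $j$ into a cycle of length $2(N-2)-2(N-1)=-2$.

The edges representing this cycle match the distinguished vertices of the visited blocks. In every block, the unmatched vertices form a balanced complete bipartite graph with at least $k+1$ rows, which has a perfect matching avoiding $S$. We obtain an assignment in $G-S$ of cost less than $n$. □

The combinatorial $k$-Clique conjecture asserts that no combinatorial algorithm, informally one avoiding fast matrix multiplication, solves $k$-Clique in time $O(N^{k-\epsilon})$ (see [1]). Under this conjecture, the exponent $k+2$ of [5] cannot be lowered below $k$ by such an algorithm. For unrestricted algorithms and $k$ divisible by 3, an exponent below $\omega k/3$ would improve on the clique algorithm of [14], where $\omega$ is the matrix multiplication exponent.

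The reduction uses only interactions between two deleted edges at a time. We show now that, for independent failures, such interactions usually determine the optimum. From here on, costs are arbitrary real numbers and arithmetic operations take unit time.

Order the vectors of $\mathbb Z^E$ by cost, breaking ties lexicographically. This total order is compatible with addition. When $G-S$ has an assignment, let $a(S)\in\{0,1\}^E$ be the incidence vector of the least one. The next lemma combines the low rank update of a symbolic matrix, used for unweighted matchings in [4], with the classical argument behind Abhyankar's inequality for valuations [2].

**Lemma 7** *For any set $E'$ of $w$ edges, the vectors $a(S)$ with $S\subseteq E'$ span a space of dimension at most $w^2+1$.*

**Proof:** Let $X=(x_{ij})$ be an $n\times n$ matrix of indeterminates. Let $P_S$ be its determinant after the entries of $S$ are set to zero. The monomials of $P_S$ correspond to the assignments of $G-S$, so its least monomial has exponent $a(S)$.

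For $e=(i,j)$ and $f=(i',j')$ in $E'$, put $K_{ef}=(X^{-1})_{ji'}\,x_{i'j'}$. The matrix determinant lemma gives
$$P_S=P_\emptyset\cdot\det(I-K[S,S]).$$
All the $P_S$ therefore lie in a field generated over $\mathbb Q$ by $w^2+1$ elements.

Suppose that $a(S_1),\dots,a(S_r)$ are linearly independent. The products $P_{S_1}^{m_1}\cdots P_{S_r}^{m_r}$ then have pairwise distinct least monomials, so they are linearly independent over $\mathbb Q$. Thus $P_{S_1},\dots,P_{S_r}$ are algebraically independent, and $r\le w^2+1$. □

The order $w^2$ is attained. Take cost 0 on the diagonal and 1 elsewhere, and let $E'$ consist of diagonal edges. Deleting two of them yields the corresponding transposition, and these $\binom w2$ assignments are linearly independent.

**Theorem 4** *Fix $k$ and $0<\delta<1$. Suppose that we are given real costs on $G$, with $n>k$, and that we can sample from distributions $\mu_1,\dots,\mu_k$ on $E$. A randomized algorithm builds, in time $O(n^9)$, a data structure of size $O(n^8)$ with the following property. Given edges $e_1,\dots,e_k$ drawn independently from $\mu_1,\dots,\mu_k$, it returns $val(\{e_1,\dots,e_k\})$ in time $O(1)$, with probability at least $1-\delta$ over the construction and the query. The hidden constants depend only on $k$ and $\delta$.*

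**Proof:** Let $m=\lceil8k^5/\delta\rceil$. During preprocessing, draw independent samples $e_i^1,\dots,e_i^m$ from each $\mu_i$. Write $e_i^0=e_i$ for the query edges. For $\beta\in\{0,\dots,m\}^k$, let
$$v_\beta=a(\{e_1^{\beta_1},\dots,e_k^{\beta_k}\}),\qquad Z(\beta)=\{i:\beta_i=0\}.$$
We want the cost of $v_{\mathbf0}$. By Lemma 7, all the $v_\beta$ lie in a space of dimension at most $D=k^2(m+1)^2+1$.

We claim that, with probability at least $1-\delta/2$, the vector $v_{\mathbf0}$ lies in the span of the $v_\beta$ with $|Z(\beta)|\le2$.

Fix $J\subseteq\{1,\dots,k\}$ with $|J|\ge3$, and consider the family of all $v_\beta$ with $Z(\beta)\subseteq J$. Partition it into $(m+1)^{|J|}$ classes according to the restriction of $\beta$ to $J$. Call a class *essential* if its removal lowers the rank of the family. A basis chosen from the family meets every essential class, so at most $D$ classes are essential.

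For each $i\in J$, permuting $e_i^0,\dots,e_i^m$ preserves the joint distribution of all the edges. These permutations act transitively on the classes. Hence the class with $Z(\beta)=J$ is essential with probability at most $D/(m+1)^{|J|}$. The probability that this happens for some $J$ is at most
$$\sum_{j\ge3}\frac{k^jD}{(m+1)^j}\le\frac{4k^5}{m+1}\le\frac\delta2.$$
If it happens for no $J$, then every $v_\beta$ with $|Z(\beta)|\ge3$ is a combination of vectors $v_{\beta'}$ with $Z(\beta')\subsetneq Z(\beta)$. The claim follows by induction.

A vector $v_\beta$ with $|Z(\beta)|\le2$ depends on at most two query edges. Over all possible queries there are $O(n^4)$ such vectors. We store them as permutations, together with their costs. Each is computed by the Hungarian method in time $O(n^5)$, allowing $O(n^2)$ per operation for the lexicographic tie breaking.

For a given query, call *candidate* any combination $z=\sum_j(p_j/p_0)v_{\beta(j)}$ of at most $D$ vectors with $|Z(\beta(j))|\le2$, where $p_0\neq0$ and the $p_j$ are integers of absolute value at most $D!$, and the coefficients sum to 1. The number of candidates is bounded by a constant $C$ depending only on $k$ and $\delta$. When the event of the claim occurs, $v_{\mathbf0}$ is a candidate. Indeed, Cramer's rule for 0–1 matrices bounds the coefficients, and they sum to 1 because all assignments have $n$ edges.

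Every candidate has row and column sums 1, so it is an assignment exactly when its entries are in $\{0,1\}$. To test this, we draw during preprocessing independent uniform numbers $r_e\in\{1,\dots,\lceil2C/\delta\rceil\}$ for $e\in E$. For each of the $O(n^8)$ pairs $v,v'$ of stored vectors, we compute $\sum_er_ev_ev'_e$ in time $O(n)$ and store it. These values give $\sum_er_ez_e(z_e-1)$ in constant time for any candidate $z$.

We accept $z$ if this sum is zero and $z$ vanishes on $e_1,\dots,e_k$, and we return the least cost of an accepted candidate. The candidates do not depend on the numbers $r_e$. Thus a candidate with an entry outside $\{0,1\}$ is accepted with probability at most $\delta/(2C)$. Altogether, with probability at least $1-\delta$, the vector $v_{\mathbf0}$ is accepted and every accepted candidate is an assignment avoiding the query edges. The answer is then exact. □

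## 5 Conclusions

Under ETH, we determined where $k$ Most Vital Edges Assignment becomes approximable: for budgets tending to infinity, the transition occurs at $n/2-\Theta(\log n)$. Beyond this point, the best polynomial time ratio lies between $n^{1-\epsilon}$ and $n$ unless $P=NP$. We also showed that, under the combinatorial $k$-Clique conjecture, the best exponent of a combinatorial exact algorithm lies between $k$ and $k+2$.

Two questions are not settled here. First, for algorithms using fast matrix multiplication, we have no upper bound matching Theorem 3. Second, Theorem 4 needs independent failures, and its constants are far too large for practical use. An adversary may choose precisely the exceptional failure sets, so the theorem does not speed up the search for the most vital edges. It would be interesting to obtain constant query time for every set of $k$ edges, with a size whose exponent does not depend on $k$.
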